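# Generic Identifiability of Generalized Bayesian Diagnostic Classification Under Shared Residual Interactions of Nearly Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bayesian method of Yamaguchi, Liu, and Xu (2024, Psychometrika) turns an item-additive loss into attribute mastery probabilities without a data-generating model. This study asks how much of a model is needed before those probabilities can be learned from responses. They equal the true conditional probabilities exactly when the responses follow a diagnostic classification model with a residual log-linear term shared by all mastery patterns. If that term is unrestricted, every learning rate is compatible with every positive response distribution. Our main result shows that a very weak restriction is enough. Consider $J$ binary items, $K$ attributes, and a known Q-matrix in which any $m$ attributes are measured by at least $5m+1$ items. For almost all parameter values, the mastery probabilities are globally identified, up to relabeling, under arbitrary shared interactions of all orders up to $J-K-4$. Neither sparsity nor single-attribute items are required. For one attribute and $J\ge5$, the largest admissible order is exactly $J-3$. On longer tests, monotonicity and nondegeneracy conditions remove the exceptional parameter set. For the two standard nonparametric losses, the learning rate is identified if some unknown pair among ten single-attribute items for one nonconstant attribute has no residual interaction. Finally, we give a generalized posterior that consistently estimates the identified probabilities at fixed test length.

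*Keywords:* diagnostic classification models, generalized Bayesian method, identifiability, learning rate, local dependence

## 1. Introduction

A diagnosis is more useful when it comes with a trustworthy statement of uncertainty. Diagnostic classification models (DCMs; Rupp et al., 2010) provide this statement as a probability of mastering each attribute. Parametric DCMs obtain it from a likelihood, which usually assumes that responses are independent given the mastery pattern. This assumption, called local independence, is doubtful when items share a passage, a wording, or a solution strategy.

The nonparametric classification method (NPC; Chiu & Douglas, 2013) and its generalization (GNPC; Chiu et al., 2018) minimize a loss instead. Ma et al. (2023) placed both approaches in one loss-based framework. Yamaguchi et al. (2024) then obtained mastery probabilities from that framework through the generalized Bayesian (GB) method of Bissiri et al. (2016). Their motivation was the $\mathcal M$-open setting, in which the data-generating process is unknown. Their theory, however, treats posterior modes under local independence as the test length grows. They left open how to determine the learning rate from $\mathcal M$-open data and whether expected a posteriori (EAP) estimates are consistent.

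Behind both problems lies a question of identifiability: how little can be assumed about the responses if the data are still to determine the mastery probabilities? General methods for selecting a learning rate (see Wu & Martin, 2023) do not answer it. They tune inference about a feature of the observed distribution, whereas a mastery probability also involves a variable that is never observed.

Previous identifiability results restrict dependence strongly. Xu (2017) and Gu and Xu (2020) assume local independence. Allman et al. (2009) and Bowers and Culpepper (2022) need three conditionally independent blocks of items, and Lee and Gu (2026) use a block structure in high dimensions. Stanghellini and Vantaggi (2013) characterize local identifiability for one binary latent variable and a known dependence graph, whose complement must be connected. The block and graph results allow dependence to vary across classes, so they are not special cases of ours.

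Pairwise dependence parameters go back to Harper (1972) and Hagenaars (1988). The model closest to ours is the graphical DCM of Kang et al. (2017), which has a shared pairwise network and is estimated under sparsity.

We show that nearly all shared dependence can be left unspecified. Under a counting condition on the Q-matrix, it generically suffices that the $K+4$ highest orders of interaction vanish. On the 28-item English test analyzed by Yamaguchi et al. (2024), every set of up to 21 items may have its own interaction, of any sign and size. We know of no earlier global identifiability result that permits dense interactions of such order.

The second section introduces the setup and the GB update. The third characterizes the populations in which the update is correct and constructs a generalized posterior for them. The fourth states the identifiability and consistency theorems, the fifth applies them to published Q-matrices, and the sixth discusses limitations. Proofs of the theorems are in the Appendix.

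## 2. Model Setup and Previous Estimation Methods

### 2.1. *Model Setup of DCMs*

Let $x\in\{0,1\}^J$ be a response vector and $\alpha\in\{0,1\}^K$ an attribute mastery pattern, and put $L=2^K$. Row $q_j\ne0$ of the Q-matrix lists the attributes required by item $j\in[J]=\{1,\dots,J\}$. The element-wise product is written $\alpha\circ q_j$.

A *population* is a joint distribution $P(x,\alpha)$ under which every response vector has positive probability. We observe the responses $X_1,\dots,X_I$ of independent individuals. Both $J$ and $K$ are fixed. A population $P'$ is a *relabeling* of $P$ if $P'(x,\tau\alpha)=P(x,\alpha)$ for some permutation $\tau$ of the patterns.

Every function on $\{0,1\}^J$ has a unique expansion

$$\psi(x)=\sum_{S\subseteq[J]}\psi_S\prod_{j\in S}x_j .$$

We call $\psi_S$ an interaction of order $|S|$. Let $\mathcal P_d$ be the space of functions with no interaction of order above $d$. We write $D_j\psi=\psi|_{x_j=1}-\psi|_{x_j=0}$ and $D_S=\prod_{j\in S}D_j$.

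### 2.2. *The Generalized Bayesian Update*

Take a finite loss $\ell$, centroids $\mu_{j,\alpha}$ that depend on $\alpha$ only through $\alpha\circ q_j$, mixing weights $\pi_\alpha\ge0$, and a learning rate $\omega>0$. Given these quantities, the GB method assigns the probabilities

$$r(\alpha\mid x)\propto\pi_\alpha^{\omega}\exp\Big\{-\omega\sum_{j=1}^J\ell(x_j,\mu_{j,\alpha})\Big\}.\tag{1}$$

We treat the mixing weights as free parameters, which need not equal the population proportions. Because responses are binary, (1) can be written as

$$r(\alpha\mid x)=\frac{w_\alpha\exp(\sum_jb_{j\alpha}x_j)}{p(x)},\qquad p(x)=\sum_\alpha w_\alpha\exp\Big(\sum_jb_{j\alpha}x_j\Big),\tag{2}$$

with weights $w_\alpha\ge0$ and slopes

$$b_{j\alpha}=\omega\{\ell(0,\mu_{j,\alpha})-\ell(1,\mu_{j,\alpha})-\ell(0,\mu_{j,0})+\ell(1,\mu_{j,0})\}.$$

The vector $b_j$ lies in the space $V_j$ of functions of $\alpha\circ q_j$ that vanish at $\alpha=0$. With the cross-entropy loss, every element of $V_j$ occurs. With the NPC and GNPC losses, an item requiring only attribute $k$ has $b_{j\alpha}=2\omega\alpha_k$.

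## 3. Generalized Bayesian Method Under Residual Dependence

### 3.1. *Populations in Which the Update Is Exact*

Call the update *exact* in $P$ if $r(\alpha\mid x)=P(\alpha\mid x)$ for all $x$ and $\alpha$.

**Proposition 1.** *The update (2) is exact if and only if, for some function $\psi$,*

$$P(x,\alpha)=w_\alpha\exp\Big\{\sum_jb_{j\alpha}x_j+\psi(x)\Big\}.\tag{3}$$

*For every positive response distribution and every choice of the quantities in (1), some population with that response distribution makes the update exact.*

*Proof.* Bayes' rule applied to (3) gives (2). Conversely, for any positive distribution $P_X$, the population $P_X(x)r(\alpha\mid x)$ has the form (3) with $\psi=\log P_X-\log p$. ■

This is the classical correspondence between logistic posteriors and exponential tilts (Anderson, 1979). See McAlinn and Takanashi (2026) on when loss-based updates are Bayesian.

We call $\psi$ the *residual term*, and we say that (3) has *order at most $d$* if $\psi\in\mathcal P_d$. Order one is the locally independent log-linear DCM of Henson et al. (2009). Order two is the model of Kang et al. (2017). In general, the Q-matrix describes the effect of the attributes on an item when the other responses are held fixed.

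Proposition 1 rules out learning $\omega$ with no assumptions. For one attribute, equal weights, and the NPC loss, a total score $s$ gives mastery log-odds $\omega(2s-J)$. The true mastery probability at a score $s>J/2$ can therefore be any number in $(1/2,1)$ without any change in the distribution of the data.

### 3.2. *Construction of the Generalized Posterior*

Let $\xi=(w,b,\psi)$, ignoring the constant term of $\psi$. Under (3), the log-odds of a correct response to item $j$, given the other responses, is $D_j(\psi+\log p)$. We use the pseudo-likelihood loss of Besag (1975), a version of which was also used by Kang et al. (2017):

$$\mathcal L(\xi\mid X)=-\sum_{i=1}^I\sum_{j=1}^J\log P_\xi(X_{ij}\mid X_{i,-j}).$$

For a prior $\Pi$ and a constant $\gamma>0$, define

$$\Pi(d\xi\mid X)\propto e^{-\gamma\mathcal L(\xi\mid X)}\,\Pi(d\xi),\qquad\hat r(\alpha\mid x)=\int r_\xi(\alpha\mid x)\,\Pi(d\xi\mid X).\tag{4}$$

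The loss involves no sum over response vectors. The rate $\omega$ is now estimated as part of $b$, while $\gamma$ only weighs the sample against the prior.

## 4. Mathematical Properties: Identifiability and Consistency of the Mastery Probabilities

When all weights are positive, put $t_\alpha=\log(w_\alpha/w_0)$ and $V_0=\{t\in\mathbb R^L:t_0=0\}$. The update is then described by

$$\vartheta=(t,b_1,\dots,b_J)\in\Theta=V_0\times V_1\times\dots\times V_J .$$

The main theorem uses one condition on the test design.

**Assumption 1.** *For every set of $m\ge1$ attributes, at least $5m+1$ items require one or more attributes in the set.*

Assumption 1 does not ask for single-attribute items. It holds, for example, for the unrestricted latent class model with $2^K$ classes when $J\ge5K+1$.

**Theorem 1 (Generic Identifiability).** *Fix a Q-matrix satisfying Assumption 1, and let $1\le d\le J-K-4$. There is a Lebesgue null set $\mathcal N\subset\Theta$ with the following property. Let $P$ and $P'$ have the form (3) for this Q-matrix, have order at most $d$, and have the same response distribution. If the parameter of $P$ lies in $\Theta\setminus\mathcal N$, then $P'$ is a relabeling of $P$.*

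*If, in addition, no column of the Q-matrix is entrywise at most another column, and the slopes of both populations are nondecreasing in every attribute, then $P'=P$.*

The set $\mathcal N$ does not depend on the residual term, so every $\psi\in\mathcal P_d$ is covered. The competitor $P'$ need not be generic or close to $P$, and it may have empty patterns. In particular, an item network of order $d$ with no latent attributes cannot reproduce the responses. The conclusion concerns the entire joint distribution, including the pattern proportions and the item response probabilities.

The next result shows how little room remains in the bound on $d$.

**Theorem 2 (Sharpness).**

*(a) If $K=1$, Theorem 1 holds for $1\le d\le J-3$ without Assumption 1.*

*(b) If $K=1$, $J\ge5$, and $d\ge J-2$, identifiability up to relabeling fails on a nonempty open set of parameters with positive slopes.*

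*(c) For any Q-matrix, it fails on a nonempty open set if $\sum_{i>d}\binom Ji<L-1+J$.*

Part (c) shows that the gap $J-d$ must in general grow linearly in $K$. Six stacked identity matrices satisfy Assumption 1 with $J=6K$. If $d\ge J-K/10$, the sum in (c) is at most $2^{6KH(1/60)}<2^K$, where $H$ is the binary entropy.

Parameters of practical interest, such as tied slopes or empty patterns, are not generic. Either of the next two assumptions gives a result with no exceptional set.

**Assumption 2.** *The weight $w_0$ is positive, all slopes are nonnegative, and $b_{j\alpha}\ne b_{j\alpha'}$ whenever $\alpha\circ q_j\ne\alpha'\circ q_j$.*

**Assumption 3.** *For each attribute $k$, we have $0<P(\alpha_k=1)<1$, and there is a known set $B_k$ of items with $b_{j\alpha}=\beta_j\alpha_k$ and $\beta_j>0$.*

These parallel the separation and single-attribute conditions of Yamaguchi et al. (2024). Both allow unknown empty patterns. Define

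$$n(L,d)=d-1+\binom{L-1+2^{d-1}}{L-1}^2 .$$

**Theorem 3 (Strict Identifiability).** *Let $d\ge2$. Let $P$ and $P'$ have the form (3), possibly with different Q-matrices, have order at most $d$, and have the same response distribution.*

*(a) If both satisfy Assumption 2, and in both every attribute is required by at least $n(2^K,d)$ items, then $P'$ is a relabeling of $P$.*

*(b) If both satisfy Assumption 3 with the same sets, and every $|B_k|\ge n(2,d)$, then $P'=P$.*

For the NPC and GNPC losses, no bound on the order is needed. Say that $\psi$ *omits* a nonempty item set $S$ if $\psi_T=0$ for every $T\supseteq S$. Omitting a pair means that the two responses are independent given the pattern and all other responses.

**Theorem 4 (Learning Rate Identifiability).** *Suppose that NPC or GNPC updates are exact in $P$ and $P'$, with rates $\omega$ and $\omega'$ and any values of their other parameters, and that the response distributions agree. Let attribute $k$ be nonconstant in both populations, and let $B_k$ be a set of items requiring only $k$. Assume one of the following:*

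*(a) For some $h\ge2$, $|B_k|\ge8h-6$, and each residual term omits a subset of $B_k$ with at most $h$ items. The two subsets may differ.*

*(b) For some $d\ge2$, $|B_k|\ge4d-2$, and both populations have order at most $d$.*

*Then $\omega=\omega'$ and $P(\alpha_k=1\mid x)=P'(\alpha_k=1\mid x)$ for all $x$. If the conditions hold for every attribute, then $P'=P$.*

Together with Proposition 1, this gives a dichotomy for a one-attribute test of at least ten items. The learning rate is identified over the union of all incomplete dependence graphs. Over the complete graph, every rate is compatible with the data.

Finally, identified quantities can be estimated without lengthening the test.

**Theorem 5 (EAP Consistency).** *Let the data follow (3) with parameter $\xi^0$. Let the prior in (4) have compact support $\Xi\ni\xi^0$, and fix any $\gamma>0$.*

*(a) Let $g$ be continuous on $\Xi$ and constant on the points of $\Xi$ that have the true response distribution. Then the posterior mean of $g$ converges almost surely to $g(\xi^0)$ as $I\to\infty$.*

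*(b) Suppose that all conditions of Theorem 1, including those of its last sentence, hold for the populations in $\Xi\subset\Theta\times\{\psi\in\mathcal P_d:\psi(0)=0\}$, except that only the true $\vartheta^0$ must lie outside $\mathcal N$. If the prior has a bounded Lebesgue density that is bounded away from zero near $\xi^0$, then*

$$\max_{x,\alpha}\big|\hat r(\alpha\mid x)-P(\alpha\mid x)\big|=O_p(I^{-1/2}).$$

Part (a) applies to the mastery probabilities when $\Xi$ satisfies Theorem 3(b), and to the learning rate when $\Xi$ satisfies Theorem 4.

## 5. Examples

Consider the Q-matrix of the Examination for the Certificate of Proficiency in English (Yamaguchi et al., 2024, Table 4), with $J=28$ and $K=3$. Single attributes are measured by 13, 6, and 18 items, and pairs by 18, 24, and 23 items. Assumption 1 and the column condition hold, so Theorem 1 applies with $d=21$. This sets 499,178 of the $2^{28}$ residual coefficients to zero and leaves more than 99.8% of them free.

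The lexical attribute of that test has ten single-attribute items. If an NPC or GNPC update is exact and this attribute is nonconstant, Theorem 4 identifies the learning rate provided that some pair of these items is omitted. The analyst need not know which pair.

In the 30-item, five-attribute design of the same article, sets of one to five attributes are measured by 12, 20, 25, 28, and 30 items. Theorem 1 again applies with $d=21$. Its 19-item, four-attribute design is too short for Assumption 1.

## 6. Discussions and Future Directions

The mastery probabilities of the GB method cannot be learned with no assumptions at all. When an item-additive update is exact, however, local independence is far stronger than necessary. Under the conditions of Theorem 1, the absence of the highest orders of interaction is enough.

Three limitations should be noted. First, the residual term is shared by all patterns. By Proposition 1 this is necessary for exactness, and the theorems say nothing about populations in which no item-additive update is exact. Second, Theorem 5 concerns the posterior (4), which differs from that of Yamaguchi et al. (2024). Third, the results give no guarantee at classroom sample sizes. High-order interactions can be very small, so the constant in the $I^{-1/2}$ rate may be large.

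Determining the required sample size as a function of $d$ is thus a natural next problem. We also do not claim that Assumption 1, the gap $K+4$, or the test lengths in Theorems 3 and 4 are the smallest possible.

## Appendix: Proofs of Theorems 1 to 5

### Preparation for the Proofs

Two populations of the form (3) have the same response distribution if and only if

$$\log p-\log p'=\psi'-\psi.\tag{A.1}$$

In that case they coincide, or are relabelings, exactly when their updates $r$ and $r'$ are. If $\log p-\log p'\in\mathcal P_d$, then every $\psi\in\mathcal P_d$ has a partner $\psi'\in\mathcal P_d$ satisfying (A.1).

Let $1_T$ be the indicator vector of $T$, so that $\psi_S=D_S\psi(0)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\psi(1_T)$. For $\vartheta\in\Theta$, define

$$f_\vartheta(x)=\log\sum_\alpha\exp\Big(t_\alpha+\sum_jb_{j\alpha}x_j\Big),\qquad\Phi(\vartheta)=\big(D_Sf_\vartheta(0)\big)_{|S|>d}.$$

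Then $\Phi(\vartheta)=\Phi(\vartheta')$ means that $f_\vartheta-f_{\vartheta'}\in\mathcal P_d$.

An *allocation* assigns to each item $j$ an attribute $k(j)$ that it requires. Its *blocks* are $C_k=\{j:k(j)=k\}$. Apply Hall's marriage theorem to five copies of each attribute. Under Assumption 1, this gives an allocation with all $|C_k|\ge5$, even after any one item is deleted.

We use two standard facts.

- **(F1)** Semialgebraic sets are closed under projections and Boolean operations, and semialgebraic maps do not increase dimension. A semialgebraic set with empty interior is null. A semialgebraic relation has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset (van den Dries, 1998).
- **(F2)** A nonzero function $\sum_iP_i(s)e^{\lambda_is}$, with real polynomials $P_i$ and distinct real $\lambda_i$, has at most $\sum_i(\deg P_i+1)-1$ real zeros, counted with multiplicity (Pólya & Szegő, 1976, Part V).

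### Outline of the Proof of Theorem 1

We prove Theorem 2(a) at the same time. Steps 1 and 2 establish local identifiability by reducing it to an interpolation problem, in the manner of work on secant varieties (e.g., Catalisano et al., 2011). Step 3 shows that a competing parameter must vary affinely with the main effects. Steps 4 and 5 use complex zeros of exponential sums to show that it is a relabeling. Deducing uniqueness from dimension statements has a precedent, by a different method, in Casarotti and Mella (2023).

### First Half of the Proof of Theorem 1

**Lemma 1.** *Suppose that either (i) some allocation has all $|C_k|\ge5$ and $1\le d\le J-K-3$, or (ii) $K=1$ and $1\le d\le J-2$. Then the Jacobian of $\Phi$ is injective outside a closed null subset of $\Theta$.*

*Proof.* **Step 1.** In case (i), let $\mathcal T$ consist of the item sets $T$ with $|T|\le K+2$ and $|T\cap C_k|\le3$ for all $k$. In case (ii), let it consist of the sets with $|T|\le1$. Let $\mathcal S$ be the family of complements of these sets. Every $S\in\mathcal S$ has $|S|>d$ and meets each block in at least two items.

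Define $y^\alpha\in\mathbb R^J$ by $y^\alpha_j=1+2\alpha_{k(j)}$. Let $\mathcal W$ be the span of the monomials $\prod_{j\in S}y_j$ with $S\in\mathcal S$. We claim that elements of $\mathcal W$ can take arbitrary values and gradients at the points $y^\alpha$, $\alpha\ne\mathbf 1$.

Put $v_j=\frac32(1-1/y_j)$, so that $v_j=\alpha_{k(j)}$ at $y^\alpha$. Because $\mathcal T$ is closed under taking subsets, $\mathcal W$ contains $\phi(v)\prod_jy_j$ for every multilinear $\phi$ whose monomials are indexed by $\mathcal T$. It therefore suffices to interpolate with such $\phi$.

In case (ii) there is one point, and affine functions suffice. In case (i), fix $\alpha$. Let $\eta_j=v_j$ if $\alpha_{k(j)}=1$ and $\eta_j=1-v_j$ otherwise, and choose an item $j_l$ in each block $C_l$. The product $\prod_l\eta_{j_l}$ equals one at the point for $\alpha$ and zero at the other points. For distinct $j,j',j''\in C_k$, consider

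$$(1-\eta_j)\,\eta_{j'}\eta_{j''}\prod_{l\ne k}\eta_{j_l}.$$

At the point for $\alpha$, its value is zero and its gradient is plus or minus the $j$th unit vector. At each other point at least two factors vanish, so its value and gradient are zero. Combining these polynomials proves the claim.

**Step 2.** Take the slopes $b_{j\alpha}=\alpha_{k(j)}\log2$, which lie in $V_j$. Put $Z_k=2^{\sum_{j\in C_k}x_j}$ and $Z^\alpha=\prod_kZ_k^{\alpha_k}$. For a nonzero $w\ge0$, define a linear map on $L$-tuples of affine functions of $x$ by

$$T_w\big((a_\alpha)_\alpha\big)=\frac{\sum_\alpha a_\alpha Z^\alpha}{\sum_\alpha w_\alpha Z^\alpha}\pmod{\mathcal P_d}.$$

First take $w_0=1$, $w_{\mathbf 1}=\epsilon>0$, and all other weights zero. We show that, for small $\epsilon$, $T_w$ is injective on the tuples with $a_{\mathbf 1}=0$. With $G=\sum_{\alpha\ne\mathbf 1}a_\alpha Z^\alpha$, we have

$$\frac{G}{1+\epsilon Z^{\mathbf 1}}=G-\epsilon\,\frac{Z^{\mathbf 1}G}{1+\epsilon Z^{\mathbf 1}}.$$

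If $\alpha_k=0$, then $a_\alpha Z^\alpha$ is affine in the responses of block $k$. Hence $D_SG=0$ for $S\in\mathcal S$, and a tuple in the kernel satisfies

$$D_S\Big(\frac{Z^{\mathbf 1}G}{1+\epsilon Z^{\mathbf 1}}\Big)(0)=0\qquad(S\in\mathcal S).$$

By continuity, it suffices to show that this linear system has only the zero solution at $\epsilon=0$.

Write $a_\alpha=a_{\alpha0}+\sum_ja_{\alpha j}x_j$. We have $Z^{\mathbf 1}Z^\alpha=\prod_j(1+y^\alpha_j)^{x_j}$, and $D_S\prod_j(1+y_j)^{x_j}$ equals $\prod_{j\in S}y_j$ at $x=0$. Multiplication by $x_j$ acts on $\prod_j(1+y_j)^{x_j}$ as $(1+y_j)\partial/\partial y_j$. The system at $\epsilon=0$ therefore says that

$$\sum_{\alpha\ne\mathbf 1}\Big\{a_{\alpha0}\Lambda(y^\alpha)+\sum_ja_{\alpha j}(1+y_j^\alpha)\,\partial_j\Lambda(y^\alpha)\Big\}=0\qquad(\Lambda\in\mathcal W).$$

By Step 1, all coefficients vanish.

Thus $T_w$ has rank at least $(L-1)(J+1)$, and this remains true at nearby strictly positive $w$. Its kernel there contains the $(J+1)$-dimensional space $\{(w_\alpha a)_\alpha:a\text{ affine}\}$, so it equals that space.

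The derivative of $f_\vartheta$ modulo $\mathcal P_d$ in the direction $(\dot t,\dot b)$ is $T_w$ applied to $a_\alpha=w_\alpha(\dot t_\alpha+\sum_j\dot b_{j\alpha}x_j)$. The component of this tuple for $\alpha=0$ is zero. If the derivative vanishes, it follows that $a=0$ and $(\dot t,\dot b)=0$. The Jacobian is therefore injective at one point. Its maximal minors are real analytic, which proves the lemma. ■

### Second Half of the Proof of Theorem 1

Under the hypotheses of Theorem 1 or Theorem 2(a), Lemma 1 applies to the full test and to each test with one item deleted. After exponentiating the parameters and the coordinates of $\Phi$, all sets and maps below are semialgebraic.

Competitors with an empty pattern form a family of dimension less than $\dim\Theta$. By (F1), their interactions of order above $d$ form a set of dimension less than $\dim\Theta$. By Lemma 1, the preimage of this set under $\Phi$ has empty interior and is null. It remains to treat competitors in $\Theta$.

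**Step 3.** Suppose that the set of $\vartheta$ having a competitor that is not a relabeling has positive measure. By (F1), there are an open ball $U$ and a $C^1$ map $\vartheta\mapsto\vartheta'$ on $U$ such that $\Phi(\vartheta')=\Phi(\vartheta)$ and $\vartheta'$ is never a relabeling of $\vartheta$. Let $\Gamma$ be its Jacobian.

For an item $j$ and $y\in\{0,1\}$, define the surjective linear map $\rho_{jy}(\vartheta)=(t+yb_j,b_{-j})$. Restricting to $x_j=y$ gives

$$\Phi_{-j}(\rho_{jy}\vartheta)=\Phi_{-j}(\rho_{jy}\vartheta'),$$

where $\Phi_{-j}$ refers to the test without item $j$. Shrink $U$ so that the Jacobian of $\Phi_{-j}$ is injective at $\rho_{jy}\vartheta$ for all $j$ and $y$.

Differentiation gives $\ker(\rho_{jy}\Gamma)\subseteq\ker\rho_{jy}$. The two maps have the same target and $\rho_{jy}$ is surjective, so the kernels are equal by dimension. Therefore

$$\Gamma(\ker\rho_{jy})\subseteq\ker\rho_{jy}.\tag{A.2}$$

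Let $e_j(v)$ be the direction that changes only $b_j$ by $v$, and let $e_0(v)$ change only $t$. The two kernels for item $j$ consist of the vectors $e_j(v)$ and $e_j(v)-e_0(v)$, respectively, with $v\in V_j$. By (A.2), there are $v',v''\in V_j$ such that

$$\Gamma e_j(v)=e_j(v'),\qquad\Gamma e_0(v)=e_0(v'')+e_j(v'-v'').\tag{A.3}$$

The first equation shows that $t'$ depends only on $t$.

Let $\chi_k$ be the function $\alpha\mapsto\alpha_k$. It belongs to $V_j$ for every item requiring $k$, and there are at least two such items. Comparing the second equation of (A.3) for two of them shows that $v'=v''$ when $v=\chi_k$. This common vector $m_k$ is the derivative of $t'$ in the direction $e_0(\chi_k)$. It thus depends on neither $j$ nor $b$.

Fix an allocation with at least two items in every block. For each $\vartheta\in U$ and all small $s\in\mathbb R^J$, we have shown that

$$\Phi\big(t,(b_j+s_j\chi_{k(j)})_j\big)=\Phi\big(t',(b'_j+s_jm_{k(j)})_j\big).\tag{A.4}$$

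Let $S$ be $[J]$ or $[J]$ with one item removed, so that $|S|>d$. Apply $\prod_{j\in S}\partial/\partial s_j$ to coordinate $S$ of (A.4). Only the term evaluated at $1_S$ survives. Put $\sigma_k=\sum_{j\in S\cap C_k}s_j$, $\nu_k=|S\cap C_k|\ge1$, and $m(\alpha)=(m_{1\alpha},\dots,m_{K\alpha})$. Near $\sigma=0$ we obtain

$$\partial^\nu\log M=\partial^\nu\log M',\tag{A.5}$$

where

$$M(\sigma)=\sum_\alpha r(\alpha\mid1_S)e^{\langle\alpha,\sigma\rangle},\qquad M'(\sigma)=\sum_\alpha r'(\alpha\mid1_S)e^{\langle m(\alpha),\sigma\rangle}.$$

**Step 4.** The next lemma is a divisibility argument in the spirit of Ritt (1929).

**Lemma 2.** *Let $M$ and $M'$ be as above, with positive coefficients that sum to one and arbitrary $m(\alpha)\in\mathbb R^K$. Suppose that (A.5) holds and that $F(z)=\sum_\alpha r(\alpha\mid1_S)z^\alpha$ is irreducible over $\mathbb C$. Then the $m(\alpha)$ are distinct, and $M'=e^{\langle\mu,\sigma\rangle}M$ for some $\mu\in\mathbb R^K$.*

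*Proof.* Put $n=\sum_k\nu_k$. Repeated differentiation gives

$$M^n\partial^\nu\log M=(-1)^{n-1}(n-1)!\prod_k(\partial_kM)^{\nu_k}+M\cdot(\text{an entire function}),$$

and likewise for $M'$. Multiplying (A.5) by $(MM')^n$ thus gives an identity of entire functions on $\mathbb C^K$. It implies that

$$M'\prod_k\partial_kM=0\quad\text{wherever }M=0.\tag{A.6}$$

Group the exponents of $M'$ by their classes modulo $\mathbb Z^K$. This gives $M'=\sum_ce^{\langle\mu_c,\sigma\rangle}g_c(e^\sigma)$ with nonzero Laurent polynomials $g_c$. Translation by $2\pi i\mathbb Z^K$ preserves $M$ and multiplies the groups by distinct characters. Distinct characters are linearly independent, so (A.6) holds for each group separately.

The polynomial $F$ is prime in the Laurent ring. It does not divide $\partial F/\partial z_k$, which is nonzero and does not involve $z_k$. The Nullstellensatz therefore gives $F\mid g_c$.

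It follows that the Newton polytope of $g_c$ has the cube $[0,1]^K$ as a Minkowski summand. Its normal fan refines the fan of orthants. Hence it has at least $2^K$ vertices, with equality only for an axis-parallel box.

Since $M'$ has at most $2^K$ terms, there is just one group $g$, and the $m(\alpha)$ are the distinct vertices of a box with integer side lengths $N_k\ge1$. Thus $g$ is a monomial times a polynomial in $z_1^{N_1},\dots,z_K^{N_K}$.

Whenever $\zeta_k^{N_k}=1$ for all $k$, the polynomial $F(\zeta_1z_1,\dots,\zeta_Kz_K)$ also divides $g$. These primes have the same support and constant term but different linear terms, so no two are associates. Comparing degrees in $z_k$ gives $\prod_lN_l\le N_k$ for every $k$. If $K\ge2$, this forces all $N_k=1$.

If $K=1$, the zeros of $M'$ are simple and spaced $2\pi/N_1$ apart. By (A.6) with the roles of $M$ and $M'$ exchanged, they are zeros of $M$, so again $N_1=1$.

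In both cases $g$ is a constant multiple of a monomial times $F$. The condition $M(0)=M'(0)=1$ fixes the constant. ■

**Step 5.** A reducible multilinear polynomial factors into polynomials in disjoint sets of variables. This is a proper algebraic condition on its coefficients. We can therefore choose $\vartheta\in U$ so that $F$ is irreducible for each of the $J+1$ sets $S$ in Step 3.

By Lemma 2, there is a permutation $\tau$ with $m(\tau\alpha)=\mu+\alpha$ and $r'(\tau\alpha\mid1_S)=r(\alpha\mid1_S)$. Both $\mu$ and $\tau$ are determined by $m$, so they do not depend on $S$. The log-odds in (2) are affine in $x$, and the $J+1$ points $1_S$ are affinely independent. Hence $r'(\tau\alpha\mid x)=r(\alpha\mid x)$ for all $x$, contradicting the choice of $U$. This proves identifiability up to relabeling outside a null set.

Let $\mathcal N$ be this null set, enlarged by the points where the Jacobian of $\Phi$ is not injective and the points where $b_{j\alpha}=b_{j\alpha'}$ for some $\alpha\circ q_j\ne\alpha'\circ q_j$.

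For the last assertion, a relabeling satisfies $b'_{j,\tau\alpha}=b_{j\alpha}+c_j$ for constants $c_j$. Thus $b'_j$ takes as many values as $b_j$, which is the largest number possible in $V_j$. So $\tau$ preserves the equivalence relation "agree on the attributes required by $j$."

By the column condition, the relations for the items requiring $k$ together generate the relation "agree on $k$." Therefore $\tau$ either preserves or flips each attribute. A flip of $k$ would make $b'_j$ strictly decreasing in $\alpha_k$ for an item requiring $k$. Hence $\tau$ is the identity. This completes the proofs of Theorem 1 and Theorem 2(a). ■

### Proof of Theorem 2(b) and (c)

For (b), it suffices to take $d=J-2\ge3$. Write $t=t_1$ and $A(t)=\log(1+e^t)$, and take slopes $\epsilon a_j$ with $a_j>0$. Then

$$\epsilon^{-|S|}D_Sf(0)=\prod_{j\in S}a_j\int_{[0,1]^S}A^{(|S|)}\Big(t+\epsilon\sum_{j\in S}a_js_j\Big)\,ds .$$

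For $|S|>d$, these quantities define a map $\Phi_\epsilon(t,a)\in\mathbb R^{J+1}$ that is smooth through $\epsilon=0$. With $G=A^{(d+1)}$, the coordinates of $\Phi_0$ are

$$y_j=G(t)\prod_{i\ne j}a_i\quad(j\in[J]),\qquad y_0=G'(t)\prod_ia_i .$$

Where $G(t)>0$, the variables $(t,y_1,\dots,y_J)$ are smooth coordinates, and each $y_j$ ranges over $(0,\infty)$. In these coordinates,

$$y_0=\kappa(t)\Big(\prod_{j=1}^Jy_j\Big)^{1/(J-1)},\qquad\kappa=G'G^{-J/(J-1)}.$$

Let $\lambda=A'(t)$, so that differentiation in $t$ acts as $\lambda(1-\lambda)\,d/d\lambda$. By induction and Rolle's theorem, $G$ is a polynomial of degree $d+1$ in $\lambda$ with $d+1$ simple roots in $[0,1]$, including both endpoints. Hence $G$ has $d-1\ge2$ simple real zeros. It is positive on the first and third of the intervals that they determine.

On each of these two intervals, $\kappa$ runs from $+\infty$ to $-\infty$. At a finite endpoint this follows from simplicity of the zero. At an infinite endpoint it follows because $G\to0$, while $G'/G$ tends to $1$ at $-\infty$ and to $-1$ at $+\infty$.

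By Sard's theorem, some regular value of $\kappa$ is attained on both intervals. Thus $\Phi_0$ is nonsingular at two distinct points with the same image. By the implicit function theorem, for small $\epsilon>0$ every point in an open set has two preimages under $\Phi_\epsilon$. Both have positive slopes, whereas exchanging the two labels reverses the signs of the slopes. This proves (b).

For (c), the target of $\Phi$ has dimension less than $L-1+J\le\dim\Theta$. On the open set where $\Phi$ has maximal rank, the constant rank theorem gives infinite fibers. A parameter has only finitely many relabelings. ■

### Proof of Theorem 3

The following elimination device is related to the technique of Xu (2017).

**Lemma 3.** *Let $F_i(x)=\prod_j\gamma_{ij}^{x_j}$ for $i=0,\dots,m$. Suppose that there are distinct items $j_1,\dots,j_m$ with $\gamma_{ij_i}\ne\gamma_{0j_i}$. If $\sum_ic_iF_i\equiv0$, then $c_0=0$.*

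*Proof.* The operator $F\mapsto F|_{x_{j_i}=1}-\gamma_{ij_i}F|_{x_{j_i}=0}$ annihilates $F_i$. These $m$ operators commute, and their product does not annihilate $F_0$. ■

**Lemma 4.** *Let $p=1+\sum_{c=1}^{L-1}z_c$, where $z_c(x)=w_c\exp(\sum_jb_{jc}x_j)$ has a nonnegative weight and nonnegative slopes. Suppose that each $z_c$ has at least $n(L,d)$ positive slopes, and let $p'$ satisfy the same conditions. If $u=\log p-\log p'\in\mathcal P_d$, then $p=p'$.*

*Proof.* If $u\not\equiv0$, take a largest set $S$, possibly empty, with $u_S\ne0$. Then $|S|\le d$, and $D_Su$ is a constant $\log\rho\ne0$. Call $T\subseteq S$ even or odd according to $|S\setminus T|$. For every $x$ that vanishes on $S$,

$$\prod_{T\text{ even}}p(x+1_T)\prod_{T\text{ odd}}p'(x+1_T)-\rho\prod_{T\text{ odd}}p(x+1_T)\prod_{T\text{ even}}p'(x+1_T)=0 .$$

The left side is a polynomial of degree at most $2^{d-1}$ in the $z_c(x)$ and at most $2^{d-1}$ in the $z'_c(x)$. Its constant term is $1-\rho$, and it has at most $n(L,d)-d$ other monomials.

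Each other monomial is a multiple of $\prod_j\gamma_j^{x_j}$, with $\gamma_j>1$ for at least $n(L,d)-d$ items outside $S$. We can therefore assign distinct such items to these monomials. Lemma 3 with $F_0\equiv1$ gives $\rho=1$, a contradiction. ■

For part (a), normalize $w_0=w'_0=1$ and write $n=n(L,d)$. Equation (A.1) and Lemma 4 give $p=p'$.

Define the distance between two patterns, from either population, as the number of items on which their slopes differ. Distinct patterns of one population are at distance at least $n$. Thus at most one pattern of $P'$ is at distance less than $n/2$ from a given pattern $\alpha$ of $P$. Also $n/2\ge2L-1$, because $d\ge2$.

Suppose that $w_\alpha>0$. Assign distinct distinguishing items to all patterns at positive distance from $\alpha$, beginning with the nearest. Lemma 3 applied to $p-p'=0$ shows that some pattern $\tau\alpha$ of $P'$ is at distance zero and has $w'_{\tau\alpha}=w_\alpha$. This matching is injective. Since $p(0)=p'(0)$, all unmatched weights vanish, and $\tau$ extends to a relabeling.

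For part (b), fix the responses outside $B_k$. Then

$$p=c_0(1+z),\qquad z=c_1\exp\Big(\sum_{j\in B_k}\beta_jx_j\Big),\qquad c_0,c_1>0,\tag{A.7}$$

and similarly for $p'$. Here $z$ is the conditional odds of mastering attribute $k$. Lemma 4 with $L=2$ gives $z=z'$. Thus the slopes on $B_k$ agree, and $p/p'$ does not depend on the responses in $B_k$. The next lemma finishes the proof. ■

**Lemma 5.** *Suppose that each attribute $k$ has a single-attribute item $j_k$ with the same nonzero slope in both populations, and that $p/p'$ does not depend on any $x_{j_k}$. Then $r=r'$.*

*Proof.* Fix all other responses. Then $p$ and $p'$ are proportional linear combinations of the $L$ functions $\prod_k\exp(\beta_{j_k}\alpha_kx_{j_k})$. These functions are linearly independent, because their matrix of values is a Kronecker product of invertible $2\times2$ matrices. The two coefficient vectors are therefore proportional, and (2) gives $r=r'$. ■

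### Proof of Theorem 4

Fix the responses outside $B_k$. Then (A.7) holds with $z=e^{c+2\omega s}$, where $s=\sum_{j\in B_k}x_j$. Put

$$\Psi(s)=\log(1+e^{c+2\omega s})-\log(1+e^{c'+2\omega's}).$$

In case (a), let $S$ and $S'$ be the omitted sets. The operator $D_{S\cup S'}$ annihilates both residual terms, so by (A.1) it annihilates $\Psi(s)$. Thus the forward difference of $\Psi$ of order $|S\cup S'|\le2h$ vanishes. In case (b), the difference of order $d+1$ vanishes.

Put $e=2h-1$ or $e=d$, respectively. In either case $e\ge2$, $|B_k|\ge4e-2$, and $\Psi$ agrees on $\{0,\dots,|B_k|\}$ with a polynomial $u$ of degree at most $e$. Consequently,

$$F(s)=1+e^{c+2\omega s}-e^{u(s)}\big(1+e^{c'+2\omega's}\big)$$

has at least $4e-1$ real zeros. (The symbol $e$ in this count, and in the counts below, denotes the degree bound.)

Suppose that $u$ has degree $a\ge2$. Then

$$F''-2\omega F'=-\exp\{u(s)\}\big\{P_1(s)+P_2(s)\exp(2\omega's)\big\},$$

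where $P_1$ and $P_2$ have degree $2a-2$ and positive leading coefficients. By (F2), the last factor has at most $4a-3$ zeros with multiplicity. It is positive near both $-\infty$ and $+\infty$, so this count is even and at most $4a-4$. Rolle's theorem, applied to $F$ and then to $\exp(-2\omega s)F'$, shows that $F$ has at most $4a-2\le4e-2$ zeros. This is a contradiction.

Hence $u$ is affine, and $F$ is a sum of at most four exponentials. It has more than three zeros, so (F2) gives $F\equiv0$. Letting $s\to-\infty$ gives $u(s)\to0$, and therefore $u\equiv0$. It follows that $\omega=\omega'$ and $z=z'$. If this holds for every attribute, Lemma 5 gives $P=P'$. ■

### Proof of Theorem 5

The argument is standard for quasi-posteriors (cf. Chernozhukov & Hong, 2003). Let $R_I(\xi)=\{\mathcal L(\xi\mid X)-\mathcal L(\xi^0\mid X)\}/I$, and let $R(\xi)$ be its expectation.

The function $R$ is a sum of expected Kullback–Leibler divergences between conditional response distributions. It is continuous and nonnegative. It vanishes exactly when all the log-odds $D_j(\psi+\log p)$ are correct, that is, when $\xi$ has the true response distribution. Let $\delta_I$ be the $\ell_1$ distance between the empirical and true response distributions. Then $\delta_I\to0$ almost surely and $\delta_I=O_p(I^{-1/2})$.

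For (a), compactness gives $\sup_\Xi|R_I-R|\le C\delta_I$. Fix $\epsilon>0$. On the compact set where $|g-g(\xi^0)|\ge\epsilon$, we have $R\ge2\eta$ for some $\eta>0$. The set $\{R<\eta\}$ has positive prior mass. The posterior mass of the first set is at most

$$\frac{\exp\{-\gamma I(\eta-2C\delta_I)\}}{\Pi(R<\eta)},$$

which tends to zero almost surely. Since $g$ is bounded, (a) follows.

For (b), Theorem 1 makes $\xi^0$ the only zero of $R$ in $\Xi$. The map from $\xi$ to the conditional log-odds has an injective Jacobian at $\xi^0$. Indeed, a direction in its kernel makes $\dot\psi+\dot f$ constant. Then $\dot f\in\mathcal P_d$, so $\dot\vartheta=0$ because $\vartheta^0\notin\mathcal N$, and hence $\dot\psi=0$.

Smoothness and compactness now give constants $c,C>0$ such that, on $\Xi$,

$$c\|\xi-\xi^0\|^2\le R(\xi)\le C\|\xi-\xi^0\|^2,\qquad|R_I(\xi)-R(\xi)|\le C\delta_I\|\xi-\xi^0\|.$$

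Put $v=\sqrt I(\xi-\xi^0)$ and $T=\sqrt I\delta_I=O_p(1)$. For large $I$, the posterior mean of $\|v\|$ is at most a constant times

$$e^{\gamma C(1+T)}\int\|v\|\exp\{-\gamma c\|v\|^2+\gamma CT\|v\|\}\,dv=O_p(1),$$

where the normalizing integral has been bounded below by its part over $\|v\|\le1$. Finally, $r_\xi(\alpha\mid x)$ is Lipschitz on $\Xi$ for each of the finitely many pairs $(x,\alpha)$. This proves (b). ■
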